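# One Missing Implication: A Short Proof of the Lower Bound for ICE-Learning Quantified Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ICE-learning, a learner synthesizes a program invariant from examples, counter-examples, and implications. Garg, Löding, Madhusudan, and Neider introduced the model and showed that elastic quantified data automata cannot be learned in it in polynomial time. Their proof adapts Angluin's approximate fingerprint argument. We give a short, self-contained replacement, in which the teacher arranges configurations along a path and withholds one edge. Each hypothesis can be refuted in a way that rules out at most one position of the missing edge. The proof never examines the learner's automata, so it applies to arbitrary hypotheses and unlimited computation. We also give direct proofs of the two convergence theorems of the same paper.

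## 1. Introduction

A black-box invariant synthesizer proposes candidates to a teacher until one of them proves the program correct. In the ICE model of Garg et al. [7], the teacher refutes a candidate with a configuration that it must contain, a configuration that it must avoid, or a program step that leaves it. Two questions arise for any class of invariants: whether this dialogue ends, and how long it takes.

The paper [7] has three theorems. Two of them (Theorems 5.1 and 6.2) show by finiteness arguments that particular learners converge. The third (Theorem 6.1) rules out polynomial time learning of *elastic quantified data automata* (EQDAs), which express universally quantified invariants of arrays and lists. This lower bound has the hardest proof of the three, and we take it as the main theorem.

### Using implications against the learner

The proof sketched in [7] transfers to EQDAs Angluin's theorem that DFAs cannot be learned efficiently from equivalence queries [2]. The difficulty lies in Angluin's argument. It constructs a family of targets and shows that *every* small automaton disagrees, on some word, with all but a superpolynomially small fraction of the family. A proof that uses only labeled examples has to exploit some such weakness of the hypotheses, because a learner with arbitrary hypotheses can halve the remaining targets in each round by majority vote [1].

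An ICE teacher may also answer with implications, and this makes the analysis of hypotheses unnecessary. All we need is that a set containing the first point of a path, but not the last, is left by some edge of the path.

This note contains the following.

- We prove the lower bound from the definitions (Lemma 3.1 and Theorem 4.1). It holds for every fixed number of quantified variables and every formula lattice. It holds even if the polynomial may depend on the size of the whole alphabet, and even though the correct concept is unique.
- We prove both convergence theorems (Section 5). For EQDAs, we avoid the over-approximation theorem that [7] imports from [6]. The lower bound does not depend on this section.

### Related Work

The closest work is by Feldman, Immerman, Sagiv, and Shoham [4], who proved that learning from implications can be harder than learning from labeled examples. That insight is theirs. Their exponential bound concerns monotone CNF invariants of propositional systems and builds on their lower bound for the more general Hoare queries. We use none of their results.

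An adversary that loses at most one candidate per query is a classical device [1]. Thresholds have also served as hard instances under other forms of weak feedback, including attack oracles in robust learning [9] and replayed labels in online learning [3]. Our contribution is to combine thresholds with a path of implications and to realize the thresholds by EQDAs. We have not found this proof in the literature. Since our teacher uses implications, we do not reprove Angluin's theorem on equivalence queries.

The convergence principle in Section 5 is not new. It goes back to identification by enumeration [5], is used in [7], and is developed abstractly in [8].

## 2. An Illustrative Example

For constants $1\le t\le m$, consider the following program, where `*` is a nondeterministic choice.

```
x := 0;
while (x < m && *) {
  if (x+1 != t) then x := x+1;
}
assert (x != m);
```

The invariant $x<t$ proves the assertion. A learner that received only labeled counter-examples to this invariant could find $t$ by binary search.

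Now let $m=100$, and suppose that the learner proposes $x<50$. Unless $t=50$, the teacher can return the step $(49,50)$. This step belongs to the program both when $t<50$ and when $t>50$, so the learner finds out only that $t\ne50$. We show next that no other hypothesis does better, and then replace the counter by an arrangement of pointers.

## 3. ICE-Learning

We recall the model of [7]. A *target description* over a domain $D$ is a triple $(P,N,R)$ with $P,N\subseteq D$ and $R\subseteq D\times D$. A hypothesis $H\subseteq D$ is refuted by

- an example $x\in P\setminus H$,
- a counter-example $x\in N\cap H$, or
- an implication $(x,x')\in R$ with $x\in H$ and $x'\notin H$.

It is *correct* if nothing refutes it. In each round the learner proposes a hypothesis. If it is incorrect, the teacher adds a refutation of her choice to the learner's *sample*.

A learner *strongly converges* if it reaches a correct hypothesis against every teacher, whenever the concept class contains one. A *polynomial time* learner must do so in a number of rounds polynomial in the size of the target concept, spending time polynomial in the sample on each round. We use only the restriction on rounds.

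### 3.1 A path with a missing edge

Suppose that points $w_0,\dots,w_m\in D$ and concepts $L_1,\dots,L_m\subseteq D$, with $m\ge1$, satisfy

$$w_i\in L_t\iff i<t\qquad(0\le i\le m,\ 1\le t\le m).\tag{1}$$

Define the target descriptions

$$T_t=\bigl(L_t,\ D\setminus L_t,\ \{(w_{i-1},w_i): 1\le i\le m,\ i\ne t\}\bigr).$$

By (1), the only edge of the path that leaves $L_t$ is the omitted one. Hence $L_t$ is correct for $T_t$, and the first two components exclude every other set.

Answer each hypothesis $H$ by the following rule, which does not depend on $t$.

1. If $w_0\notin H$, return the example $w_0$.
2. Otherwise, if $w_m\in H$, return the counter-example $w_m$.
3. Otherwise, return the implication $(w_{i-1},w_i)$, where $i$ is least with $w_i\notin H$.

Run the learner against this rule for $m-1$ rounds. The path has $m$ edges, so some edge $(w_{t-1},w_t)$ is never returned. For this $t$, every answer was a valid refutation with respect to $T_t$: we have $w_0\in L_t$ and $w_m\notin L_t$, and all other edges are implications of $T_t$. The run is therefore a legal run for $T_t$ in which $m-1$ hypotheses fail. We have proved the following.

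**Lemma 3.1.** *If (1) holds, then every learner needs at least $m$ rounds against some teacher for one of $T_1,\dots,T_m$, even if it may propose arbitrary subsets of $D$.*

## 4. Universally Quantified Properties

### 4.1 Quantified data automata

We use the definitions of [6, 7]. Fix a set $PV$ of $n$ pointers, a set $Y$ of $k$ quantified variables, and a nonempty data domain. Fix also a finite lattice of formulas about the data at the variables in $Y$. Its bottom is *false*, its top is *true*, and each formula implies those above it.

Each position of a *data word* carries a data value and a set of pointers, and each pointer occurs exactly once. A *valuation word* additionally places the variables of $Y$ at distinct positions. We write $S_w$ for the set of valuation words that extend the data word $w$. Erasing the data from a valuation word leaves a word over

$$\Pi=2^{PV}\times(Y\cup\{-\}).$$

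The letter $(\emptyset,-)$ is the *blank*.

A *QDA* $\mathcal A$ is a deterministic automaton over $\Pi$, possibly with missing transitions, whose states are labeled by formulas. It accepts a valuation word if the run exists and the data satisfy the label of its last state. These words form the set $L_v(\mathcal A)$. The concept defined by $\mathcal A$ is the set of data words

$$L(\mathcal A)=\{w:S_w\subseteq L_v(\mathcal A)\}.$$

An *EQDA* is a QDA all of whose blank transitions are self-loops.

In the *set-based* presentation of [7], the teacher sends $S_w$ in place of $w$, and a set $H$ of valuation words stands for $\{w:S_w\subseteq H\}$. Lemma 3.1 allows arbitrary hypotheses, so it covers this presentation too.

### 4.2 The lower bound

**Theorem 4.1** (Theorem 6.1 of [7], with an explicit bound). *Over alphabets of unbounded size, no iterative ICE-learner for EQDAs runs in polynomial time.*

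*More precisely, let $n\ge2$ and $0\le k\le n$. Every learner can be forced to use at least $n!-1$ rounds on a target description whose unique correct concept is defined by an EQDA with at most $3\cdot2^{n+k}$ states.*

*Proof.* Order the pointers, put $m=n!-1$, and list the permutations of $PV$ lexicographically as $\pi_0<\dots<\pi_m$. Let $w_i$ be the data word of length $n$ that carries one pointer per position, in the order $\pi_i$, and a fixed data value everywhere.

For $1\le t\le m$, we build an automaton $\mathcal A_t$ that compares its input with $\pi_t$. Its states are the pairs $(U,\sigma)$, where $U\subseteq PV\cup Y$ records the variables read and $\sigma\in\{<,=,>\}$ records the comparison so far. The initial state is $(\emptyset,=)$.

From $(U,\sigma)$ there is a transition on each letter $(\{p\},y)$ with $p\in PV\setminus U$ and $y\in(Y\setminus U)\cup\{-\}$. It adds the variables of the letter to $U$. If $\sigma$ is $=$, it replaces $\sigma$ by the result of comparing $p$ with entry number $|U\cap PV|+1$ of $\pi_t$. Otherwise it keeps $\sigma$. The state $(PV\cup Y,<)$ is labeled *true*, and all others are labeled *false*.

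This automaton has $3\cdot2^{n+k}$ states and checks that each variable occurs exactly once. It is elastic because it has no blank transitions. It accepts every word of $S_{w_i}$ if $i<t$, and none otherwise. Since $k\le n$, the set $S_{w_i}$ is nonempty. Thus $L_t=L(\mathcal A_t)$ satisfies (1), and Lemma 3.1 gives $n!-1$ rounds.

Finally, fix $k$ and let $n$ grow. The alphabet, the automata $\mathcal A_t$, and the answers used above all have size $2^{O(n)}$. Any polynomial in these sizes is again $2^{O(n)}$, and so is eventually smaller than $n!-1$. ∎

### Variations

The proof is complete at this point. Small changes to it give three further facts.

*An exponential gap.* Let $n$ be even and name the pointers $p_1,\dots,p_n$. Keep only the $2^{n/2}$ permutations that place $p_{2j-1},p_{2j}$ at positions $2j-1,2j$, in either order, for every $j$. Delete the transitions that violate this restriction. On reachable states, $U\cap PV$ now takes $3n/2+1$ values, and each state has at most $2(k+1)$ outgoing transitions. For fixed $k$, targets with $O(n)$ states and transitions therefore force $2^{n/2}-1$ rounds.

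*Transition systems.* The rule uses only the example $w_0$ and the counter-example $w_m$. The bound on rounds thus survives if we shrink $P$ to $\{w_0\}$ and $N$ to $\{w_m\}$, and disclose both sets. The target description is then a deterministic transition system with one initial and one bad state, and $L_t$ is an inductive invariant for it.

*Randomized learners.* Let the teacher for $T_t$ follow the rule whenever its answer is valid. For each outcome of the learner's coins, $r$ rounds against the rule use at most $r$ edges, and for every other $t$ all $r$ hypotheses fail. By averaging, there is a $t$ on which the learner succeeds within $r$ rounds with probability at most $r/m$.

## 5. Convergence

A hypothesis is *consistent* if nothing in the current sample refutes it. A learner with consistent hypotheses never repeats one, since the refutation stays in the sample. To prove strong convergence, it therefore suffices to show two things whenever a correct concept exists: the learner always finds a consistent hypothesis, and all its hypotheses lie in one finite set.

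### Numerical constraints

The numerical learner of [7] works through a sequence of templates. Each template fixes a Boolean structure and bounds the constants, so it contains finitely many formulas. Every Boolean combination of octagonal constraints is expressible in some template.

In each round the learner asks a solver for the parameters of a formula in the current template. For any choice of parameters, the defining constraints of the query determine its auxiliary variables. These are the values of the terms, the atoms, and the whole formula at each sample point. The remaining constraints say that the parameters are in range and that these truth values respect the sample. The solutions are therefore exactly the consistent formulas of the template. The learner advances to the next template only when there is no solution.

A correct formula is consistent with every sample. If one lies in template number $j$, the learner never advances beyond $j$. It thus always finds a consistent hypothesis in the finite union of the first $j$ templates. This is the argument of [7, 8], and it gives the following.

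**Theorem 5.1** (Theorem 5.1 of [7]). *The template-based learner for numerical constraints is consistent and strongly convergent.*

### State merging for EQDAs

Fix $PV$, $Y$, and the lattice. As the algorithm of [7] requires, every finite set of valuation words has a least formula satisfied by all its members. The *skeleton* of a valuation word, or of a prefix of one, is what remains after erasing data and blanks. Its length is at most $n+k$.

For a finite set $E$ of valuation words, define an EQDA $\mathcal T_E$ as follows.

- Its states are the empty word, which is initial, and the prefixes of skeletons of words in $E$. There is a transition $u\xrightarrow{a}ua$ whenever $ua$ is a state.
- It has a blank loop at $u$ if some word of $E$ has a blank directly after a prefix with skeleton $u$.
- The label of $u$ is the least formula satisfied by all words of $E$ with skeleton $u$.

This is the automaton that [7] obtains by making the prefix tree of $E$ elastic. Indeed, that operation identifies exactly the prefixes with equal skeletons and joins their labels.

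For every EQDA $\mathcal B$ with $E\subseteq L_v(\mathcal B)$, we have

$$E\subseteq L_v(\mathcal T_E)\subseteq L_v(\mathcal B).\tag{2}$$

The first inclusion holds by construction. For the second, blanks do not change the state of $\mathcal B$, so all prefixes of words of $E$ with skeleton $u$ lead $\mathcal B$ to one state $h(u)$, with $h(\varepsilon)$ initial. Each transition of $\mathcal T_E$ is used by a word of $E$, so $h$ maps it to a transition of $\mathcal B$. The label of $h(u)$ holds for all words of $E$ with skeleton $u$, so the label of $u$ implies it. Hence $h$ maps accepting runs to accepting runs.

The learner [7, Appendix A.3] first takes $E$ to be the union of the positive sets in the sample. While $\mathcal T_E$ violates an implication $(X,X')$, it adds $X\cup X'$ to $E$. This happens at most once per implication. It then tries finitely many state merges in the manner of RPNI [10], keeping a merge only if the result is consistent.

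Let $\mathcal B$ be a correct EQDA. Initially $E\subseteq L_v(\mathcal B)$. Each addition preserves this inclusion, because (2) gives $X\subseteq L_v(\mathcal B)$ and correctness then gives $X'\subseteq L_v(\mathcal B)$. The final $\mathcal T_E$ satisfies all implications in the sample. By (2), it also accepts all the positive sets and rejects a word of each negative set. So it is consistent.

The retained merges preserve consistency, turn loops into loops, and add no states. Every hypothesis is therefore a consistent EQDA with at most $\sum_{j=0}^{n+k}|\Pi|^j$ states. Up to renaming states, there are finitely many of these, which proves the following.

**Theorem 5.2** (Theorem 6.2 of [7]). *The RPNI-based learner for EQDAs is strongly convergent in the set-based ICE model.*

## 6. Conclusions

An implication lets a teacher refute a hypothesis without saying whether it is too large or too small. This is what keeps an ICE teacher honest, and it is also enough to prove the lower bound, since it turns binary search along a path into exhaustive search. The only property of EQDAs that we needed is that they can compare a word lexicographically with a constant. The same obstruction applies to every class of invariants with a superpolynomially long chain of short descriptions. Polynomial bounds for such classes must therefore restrict the programs or the teacher's choices, or give the learner further queries.
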